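# Short Proofs of the Two-Timescale and Policy-Iteration Guarantees for Idealized Hierarchical Master–Slave Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hierarchical learning couples a slowly updated master to a rapidly updated slave. For an idealized projected recursion, Summaq et al. bounded the slave's tracking error and the master's stationarity gap. They assumed a strongly concave slave problem, Lipschitz gradients, bounded bias and noise variance, and small constant step sizes. This paper gives a shorter, self-contained proof of both bounds under the same hypotheses. One four-point inequality handles the projections at both levels, and the shared objective removes the need to prove smoothness of the reduced objective. The resulting constants are smaller, and the master step-size restriction is weaker. The paper also treats the companion theorem on exact soft policy iteration. When the iterates have bounded action-value functions, monotone improvement and geometric convergence both follow from one discounted triangle inequality, without the Bellman optimality operator. An example shows that convergence can fail when the values are merely finite.

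**Keywords:** two-timescale stochastic approximation; hierarchical reinforcement learning; projected gradient ascent; entropy regularization; policy iteration

## 1. Introduction

Resource control in multi-cell wireless networks involves slow cell-level decisions and fast user-level decisions. Summaq et al. [1] assign these to master and slave agents that maximize one entropy-regularized objective. Their analysis contains two main guarantees.

**Two-timescale learning** is the subject of the first [1] (Propositions 1 and 2). The slave stays close to its moving best response, and the master is approximately stationary on average. The source does not single out a main theorem. This guarantee concerns the proposed learning dynamics and has by far the longest proof, so it is taken as the main theorem here.

**Exact soft policy iteration** is the subject of the second [1] (Theorem 6, which builds on Theorem 1). Gibbs updates improve the value and converge to the optimum. This is the other natural candidate for the main theorem, and it is proved here as well.

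**Research gap and motivation.** The existing two-timescale proof passes through three intermediate estimates. It bounds the slave's distance to an outdated target and then corrects for the target's motion. It proves that the reduced objective is smooth. Finally, it measures ascent by the noisy master step and then converts that step into the exact gradient mapping. All three can be omitted.

### 1.1. Related Work

Two-timescale stochastic approximation goes back to Borkar [2], with finite-time nonlinear bounds given by Doan [3] and recent constant-step bounds by Lamouri et al. [4]. The closest framework is the bilevel analysis of Hong et al. [5], which uses a Lipschitz best response, a smooth reduced objective, and a tracking recursion. Cutler et al. [6] analyze the tracking of a drifting minimizer. The best-response estimate (9) and the contraction estimate (10) below are standard in this literature. To our knowledge, the only earlier proof of the exact statements considered here is in [1].

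The master analysis in [1] resembles that of Ghadimi et al. [7]. Comparing a noisy proximal step with the exact one is a device of Reddi et al. [8], and unconstrained inexact steps are commonly handled by polarization [9]. Lemma 1 combines these two ideas. Bounding a maximum from below by freezing the maximizer is the classical argument behind Danskin's theorem [10]. The conditioning benefit of partial optimization is studied in [11].

The usual proof for policy iteration first establishes monotonicity and then compares the iterates with an optimal value obtained from the optimality equation [12,13]. Soft versions appear in [14,15]. The shortest version known to us is Scherrer's, for finite unregularized problems [16] (Section 5). It takes the improvement lemma and an optimal policy as inputs. Section 3.3 uses his decomposition with an arbitrary competitor, which makes both inputs unnecessary.

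### 1.2. Contributions

- Propositions 1 and 2 of [1] are proved at full strength without the three intermediate estimates. Under the original hypotheses, the tracking constants $(5,15,40)$ become $(4,8,24)$, and the stationarity constants $(12,12,6)$ become $(2,2,1)$.
- For iterates with bounded action-value functions, both conclusions of Theorem 6 of [1] are derived from one inequality, with an explicit rate.

No result of [1] is used in the proofs.

### 1.3. Organization of the Paper

Section 2 gives the models and the target statements. Section 3 contains the proofs, and Section 4 compares them with earlier arguments. Section 5 concludes. Appendix A examines unbounded values.

## 2. System Model

### 2.1. Master–Slave Recursions

Let $\Theta$ and $\Psi$ be nonempty compact convex subsets of Euclidean spaces, with projections $\Pi_\Theta$ and $\Pi_\Psi$. The shared objective $J(\theta,\psi)$ has partial gradients $g_M=\partial_\theta J$ and $g_S=\partial_\psi J$.

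Fix step sizes $\alpha,\beta>0$ and an integer update interval $K\ge1$. Set $\chi_n=1$ if $K$ divides $n$, and $\chi_n=0$ otherwise. The iterates lie in $\Theta\times\Psi$, are adapted to a filtration $(\mathcal F_n)$, and satisfy

$$\psi_{n+1}=\Pi_\Psi\big[\psi_n+\beta\big(g_S(\theta_n,\psi_n)+b^S_n+M^S_{n+1}\big)\big],\tag{1}$$

$$\theta_{n+1}=\Pi_\Theta\big[\theta_n+\alpha\chi_n\hat g_n\big],\qquad \hat g_n=g_M(\theta_n,\psi_n)+b^M_n+M^M_{n+1}.\tag{2}$$

**Assumption 1.** The following hold for all $\theta,\theta'\in\Theta$ and $\psi,\psi'\in\Psi$.

**(A1)** (Best response.) There is $\psi^\star(\theta)\in\Psi$ with $g_S(\theta,\psi^\star(\theta))=0$.

**(A2)** (Slave regularity.) For constants $0<\mu\le L$ and $L_\theta$,

$$\begin{aligned}
\langle\psi-\psi',\,g_S(\theta,\psi)-g_S(\theta,\psi')\rangle&\le-\mu\|\psi-\psi'\|^2,\\
\|g_S(\theta,\psi)-g_S(\theta,\psi')\|&\le L\|\psi-\psi'\|,\\
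\|g_S(\theta,\psi)-g_S(\theta',\psi)\|&\le L_\theta\|\theta-\theta'\|.
\end{aligned}$$

**(A3)** (Master regularity.) The map $g_M$ is jointly $L_g$-Lipschitz, and $\|g_M\|\le G_M$. The reduced objective $\bar J(\theta)=J(\theta,\psi^\star(\theta))$ satisfies $\Delta_J=\sup\bar J-\inf\bar J<\infty$.

**(A4)** (Noise and bias.) For $i\in\{S,M\}$, the bias $b^i_n$ is $\mathcal F_n$-measurable with $\|b^i_n\|\le\epsilon_i$. The noise satisfies $\mathbb E[M^i_{n+1}\mid\mathcal F_n]=0$ and $\mathbb E[\|M^i_{n+1}\|^2\mid\mathcal F_n]\le\nu_i^2$.

Write

$$e_n=\psi_n-\psi^\star(\theta_n),\qquad V_n=\mathbb E\|e_n\|^2,\qquad L_\psi=\frac{L_\theta}{\mu},\qquad D^2=(G_M+\epsilon_M)^2+\nu_M^2,$$

$$g^\star(\theta)=g_M(\theta,\psi^\star(\theta)),\qquad \mathcal G_\alpha(\theta)=\frac{\Pi_\Theta[\theta+\alpha g^\star(\theta)]-\theta}{\alpha}.$$

The source additionally assumes the envelope identity $\nabla\bar J=g^\star$, so $\mathcal G_\alpha$ is exactly its projected gradient mapping.

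### 2.2. Entropy-Regularized Decision Model

Consider a measurable Markov decision process with bounded reward $r$, transition kernel $P$, discount $\gamma\in(0,1)$, and temperature $\tau>0$. The feasible action sets $\mathcal A_{\rm P}(s)$ carry a $\sigma$-finite reference measure $\lambda$, such as the product of counting and Lebesgue measures. A policy is a jointly measurable probability density $\pi(a|s)$ on $\mathcal A_{\rm P}(s)$ with finite entropy at each state. Define

$$F_Q(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}\big[Q(s,a)-\tau\log\pi(a|s)\big],$$

$$(\mathcal T^\pi Q)(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}F_Q(s',\pi).$$

Call $\pi$ *evaluable* if $\mathcal T^\pi$ maps bounded measurable functions to bounded measurable functions. The difference $\mathcal T^\pi Q_1-\mathcal T^\pi Q_2$ is $\gamma$ times an average of $Q_1-Q_2$. Thus $\mathcal T^\pi$ is a $\gamma$-contraction in the supremum norm and, by Banach's theorem, has a unique bounded fixed point $Q^\pi$. This standard argument is Theorem 1 of [1], and it fixes the meaning of exact evaluation.

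The value and the Gibbs update of $\pi$ are

$$V^\pi(s)=F_{Q^\pi}(s,\pi),\qquad \pi'(a|s)=\frac{e^{Q^\pi(s,a)/\tau}}{Z(s)},\qquad Z(s)=\int_{\mathcal A_{\rm P}(s)}e^{Q^\pi(s,a)/\tau}\,d\lambda(a).\tag{3}$$

As in [1], the update requires $0<Z(s)<\infty$. The optimal value is $V^\star(s)=\sup_\sigma V^\sigma(s)$, taken over evaluable policies.

### 2.3. Problem Formulation

The main target is the following pair of bounds. If $\beta\le\mu/L^2$ and $K\beta\mu\le4$, then for every $n\ge0$,

$$V_n\le\Big(1-\frac{\beta\mu}{4}\Big)^nV_0+\bar V,\qquad \bar V=\frac{5\beta\nu_S^2}{\mu}+\frac{15\epsilon_S^2}{\mu^2}+\frac{40L_\psi^2D^2\alpha^2}{K\beta^2\mu^2}.\tag{4}$$

If also $2\alpha L_g(1+L_\psi)\le1$, then

$$\limsup_{T\to\infty}\frac1T\sum_{m=0}^{T-1}\mathbb E\|\mathcal G_\alpha(\theta_{mK})\|^2\le12L_g^2\bar V+12\epsilon_M^2+6\nu_M^2.\tag{5}$$

The second target is that exact iteration of (3) makes $V^{\pi_k}$ increase to $V^\star$.

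## 3. Theoretical Analysis

### 3.1. A Four-Point Inequality for Projections

The only property of projections needed is the obtuse-angle criterion. If $\Pi$ projects onto a nonempty closed convex set $C$, then $\langle x-\Pi x,\ \Pi x-z\rangle\ge0$ for all $z\in C$.

**Lemma 1** (Four-Point Inequality)**.** *For all $x,y$ and all $z\in C$,*

$$\|x-\Pi y\|^2+\|\Pi x-z\|^2\le\|x-y\|^2+\|x-z\|^2.\tag{6}$$

*In particular, taking $y=x$ gives $\|\Pi x-z\|\le\|x-z\|$.*

**Proof.** Put $u=x-\Pi x$ and $v=y-\Pi y$. Expanding the squares gives

$$\begin{aligned}
\|x-z\|^2-\|\Pi x-z\|^2&=\|u\|^2+2\langle u,\Pi x-z\rangle,\\
\|x-y\|^2-\|x-\Pi y\|^2&=\|v\|^2-2\langle u,v\rangle+2\langle v,\Pi y-\Pi x\rangle.
\end{aligned}$$

The last term in each line is nonnegative, so the two lines sum to at least $\|u-v\|^2\ge0$. □

### 3.2. Two-Timescale Analysis

**Theorem 1** (Slave Tracking and Master Stationarity)**.** *Let Assumption 1 hold, and let $\beta\le\mu/L^2$. Put $h=\beta\mu$, $p=1-h/2$, and*

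$$W=\frac{4\beta\nu_S^2}{\mu}+\frac{8\epsilon_S^2}{\mu^2}+(8+4Kh)\,\frac{L_\psi^2D^2\alpha^2}{K\beta^2\mu^2}.$$

*(a) For every $n\ge0$,*

$$V_n\le p^nV_0+W.\tag{7}$$

*(b) If also $\alpha L_g\le1$, then for every $T\ge1$,*

$$\frac1T\sum_{m=0}^{T-1}\mathbb E\|\mathcal G_\alpha(\theta_{mK})\|^2\le2L_g^2W+2\epsilon_M^2+\nu_M^2+\frac2T\Big(\frac{\Delta_J}{\alpha}+\frac{L_g^2V_0}{1-p^K}\Big).\tag{8}$$

When $Kh\le4$, we have $8+4Kh\le24$ and hence $W\le\bar V$. Also, $p\le1-h/4$, and the step-size condition for (5) implies $\alpha L_g\le1$. Theorem 1 therefore contains both (4) and (5).

Both proofs use the fact that, by (A4), each noise term is orthogonal in mean square to every bounded $\mathcal F_n$-measurable vector.

#### 3.2.1. Slave Tracking

The new target $\psi^\star(\theta_{n+1})$ lies in $\Psi$, so the projected step can be compared with it directly. The master's motion then enters in the same way as the bias.

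**Proof of (a).** Since $\mu\le L$, we have $h\le1$ and $p\ge1/2$. By (A1), (A2), and Cauchy–Schwarz,

$$\mu\|\psi^\star(\theta)-\psi^\star(\theta')\|\le\|g_S(\theta,\psi^\star(\theta'))\|\le L_\theta\|\theta-\theta'\|.\tag{9}$$

Let $z_n=e_n+\beta g_S(\theta_n,\psi_n)+\beta M^S_{n+1}$. Expanding the square and using $\beta^2L^2\le h$ and $1-h\le p^2$,

$$\mathbb E\|z_n\|^2\le(1-2h+\beta^2L^2)V_n+\beta^2\nu_S^2\le p^2V_n+\beta^2\nu_S^2.\tag{10}$$

Apply $\|\Pi x-z\|\le\|x-z\|$ to (1) with $z=\psi^\star(\theta_{n+1})$, and to (2) with $z=\theta_n$. Together with (9), this gives

$$\|e_{n+1}\|\le\big\|z_n+\beta b^S_n+\psi^\star(\theta_n)-\psi^\star(\theta_{n+1})\big\|\le\|z_n\|+\beta\epsilon_S+\chi_n\alpha L_\psi\|\hat g_n\|.$$

The weights $p$, $h/4$, $h/4$ sum to one, so Cauchy–Schwarz gives $(A+B+C)^2\le A^2/p+4(B^2+C^2)/h$. Since $\mathbb E\|\hat g_n\|^2\le D^2$,

$$V_{n+1}\le pV_n+2\beta^2\nu_S^2+\frac4h\big(\beta^2\epsilon_S^2+\chi_n\alpha^2L_\psi^2D^2\big).\tag{11}$$

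When (11) is iterated, the constant terms receive total weight at most $\sum_{j\ge0}p^j=2/h$. The scheduled term receives at most

$$\sum_{i\ge0}p^{iK}\le1+\frac1K\sum_{j\ge0}p^j=1+\frac{2}{Kh},$$

because each $p^{iK}$ with $i\ge1$ is at most the mean of the $K$ preceding powers. This gives (7). □

#### 3.2.2. Master Stationarity

Both levels maximize the same function, so holding the slave fixed can only underestimate the master's gain.

**Proof of (b).** Fix $n=mK$, and write $\theta=\theta_n$ and $\theta^+=\theta_{n+1}=\theta_{n+K}$. By (A2), $J(\theta^+,\cdot)$ is concave, and by (A1), its maximum is $\bar J(\theta^+)$. The function $J(\cdot,\psi^\star(\theta))$ has an $L_g$-Lipschitz gradient, so Taylor's bound gives

$$\bar J(\theta^+)\ge J(\theta^+,\psi^\star(\theta))\ge\bar J(\theta)+\langle g^\star(\theta),\theta^+-\theta\rangle-\frac{L_g}{2}\|\theta^+-\theta\|^2.\tag{12}$$

Put $x=\theta+\alpha g^\star(\theta)$ and $y=\theta+\alpha\hat g_n$, so that $\theta^+=\Pi_\Theta y$. Use $\alpha L_g\le1$, complete the square, and apply Lemma 1 with $z=\theta$:

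$$\begin{aligned}
2\alpha\big[\bar J(\theta^+)-\bar J(\theta)\big]&\ge\|x-\theta\|^2-\|x-\Pi_\Theta y\|^2\\
&\ge\|\Pi_\Theta x-\theta\|^2-\|x-y\|^2\\
&=\alpha^2\big(\|\mathcal G_\alpha(\theta)\|^2-\|\hat g_n-g^\star(\theta)\|^2\big).
\end{aligned}\tag{13}$$

By (A3), (A4), and part (a),

$$\mathbb E\|\hat g_n-g^\star(\theta)\|^2\le\mathbb E\big(L_g\|e_n\|+\epsilon_M\big)^2+\nu_M^2\le2L_g^2\big(p^{mK}V_0+W\big)+2\epsilon_M^2+\nu_M^2.$$

Take expectations in (13) and sum over $m<T$. The left side telescopes to at most $2\alpha\Delta_J$. Dividing by $\alpha^2T$ gives (8). □

### 3.3. Improvement and Convergence of Exact Soft Policy Iteration

**Theorem 2** (Exact Soft Policy Iteration)**.** *Let $\pi_0,\pi_1,\dots$ be evaluable policies such that $\pi_{k+1}$ is the Gibbs update (3) of $\pi_k$. Then, for every state $s$ and every $k\ge0$,*

$$V^{\pi_k}(s)\le V^{\pi_{k+1}}(s),\qquad 0\le V^\star(s)-V^{\pi_{k+1}}(s)\le\frac{\gamma^k}{1-\gamma}\,\|Q^{\pi_1}-Q^{\pi_0}\|_\infty.$$

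**Proof.** For evaluable policies, define the finite signed gap

$$d(\sigma,\pi)=\sup_{s,a}\big[Q^\sigma(s,a)-Q^\pi(s,a)\big].$$

Write $\pi=\pi_k$ and $\pi'=\pi_{k+1}$, and let $\sigma$ be any evaluable policy. By (3) and $\log t\le t-1$,

$$F_{Q^\pi}(s,\sigma)=\tau\log Z(s)+\tau\,\mathbb E_\sigma\log\frac{\pi'}{\sigma}\le\tau\log Z(s)=F_{Q^\pi}(s,\pi').$$

The left side is at least $V^\sigma(s)-d(\sigma,\pi)$, and the right side is at most $V^{\pi'}(s)+d(\pi,\pi')$. Hence

$$V^\sigma(s)-V^{\pi'}(s)\le d(\sigma,\pi)+d(\pi,\pi').\tag{14}$$

Since $Q^\sigma-Q^{\pi'}$ is $\gamma$ times an average of $V^\sigma-V^{\pi'}$, we obtain the discounted triangle inequality

$$d(\sigma,\pi')\le\gamma\big[d(\sigma,\pi)+d(\pi,\pi')\big].\tag{15}$$

Taking $\sigma=\pi$ in (15) gives $d(\pi,\pi')\le0$, and (14) then gives monotonicity. For general $\sigma$, drop this nonpositive term from both inequalities and iterate:

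$$V^\sigma(s)-V^{\pi_{k+1}}(s)\le d(\sigma,\pi_k)\le\gamma^kd(\sigma,\pi_0).$$

Finally,

$$d(\sigma,\pi_0)\le d(\sigma,\pi_1)+d(\pi_1,\pi_0)\le\gamma\,d(\sigma,\pi_0)+\|Q^{\pi_1}-Q^{\pi_0}\|_\infty.$$

Solve for $d(\sigma,\pi_0)$ and take the supremum over $\sigma$. □

**Remark 1** (The optimal value)**.** The proof only needs the competitor's $Q^\sigma$ to solve its evaluation equation and be bounded above. Admitting all such competitors therefore leaves $V^\star$ unchanged.

The limit also agrees with the value defined by the soft optimality equation. Suppose that a bounded measurable $Q$ solves $Q=r+\gamma\,\mathbb E_{s'}\big[\tau\log\int e^{Q(s',a')/\tau}d\lambda(a')\big]$. Its Gibbs policy $\sigma$ satisfies $Q^\sigma=Q$ and $\sigma'=\sigma$. Theorem 2, applied to the constant sequence $\sigma$, gives $V^\sigma=V^\star$.

## 4. Results and Discussion

### 4.1. Comparison with Earlier Proofs

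Table 1 lists the steps removed from the two-timescale argument and the effect on its conclusions.

**Table 1.** Comparison of the two-timescale proofs.

| Item | Proof in [1] | Present proof |
|---|---|---|
| Separate estimate against the old target | Required | Not used |
| Smoothness of $\bar J$ | Required | Not used |
| Conversion from the noisy step to $\mathcal G_\alpha$ | Separate estimate | $\mathcal G_\alpha$ appears directly in (13) |
| Young-type splittings | 5 | 2 |
| Restriction on $K$ | $K\beta\mu\le4$ | None for (7) and (8) |
| Master step size | $2\alpha L_g(1+L_\psi)\le1$ | $\alpha L_g\le1$ |
| Transient factor | $1-\beta\mu/4$ | $1-\beta\mu/2$ |
| Tracking constants when $K\beta\mu\le4$ | $5,\ 15,\ 40$ | $4,\ 8,\ 24$ |
| Stationarity constants | $12,\ 12,\ 6$ | $2,\ 2,\ 1$ |

For policy iteration, the proof in [1] leaves two implications implicit. The first leads from one-step improvement to value improvement. The second leads from contraction of the optimality operator to convergence of the policy values. Complete treatments supply these in separate steps [12,13,16]. Inequality (15) supplies both, and it requires no optimal policy, optimality operator, or measurability of $V^\star$.

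### 4.2. Role of the Envelope Identity

The envelope identity assumed in [1] follows from the other hypotheses, by Danskin's argument [10]. Inequality (12) holds for every pair of points in $\Theta$. Applying it in both directions gives

$$\big|\bar J(\theta')-\bar J(\theta)-\langle g^\star(\theta),\theta'-\theta\rangle\big|\le\frac{L_g}{2}\|\theta'-\theta\|^2+\|g^\star(\theta')-g^\star(\theta)\|\,\|\theta'-\theta\|.$$

By (A3) and (9), $g^\star$ is continuous. It is therefore a gradient of $\bar J$ relative to $\Theta$.

### 4.3. Limitations and Future Research Directions

Like the original statements, these results concern idealized recursions and exact evaluation. They do not cover neural actor–critic training. The bound (8) retains a noise floor, and its constants are not claimed to be optimal. No simplification is claimed for the contraction argument recalled in Section 2.2, and the separate sensitivity estimates in [1] (Theorems 2–5) are not treated.

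Inequality (12) needs only that $\psi^\star(\theta)$ is a maximizer and that $g_M$ is Lipschitz. Extending Theorem 1 beyond strong concavity is therefore a question about slave tracking.

## 5. Conclusions

Under the hypotheses of [1], slave tracking follows from one comparison with the current best response. Master stationarity follows by freezing the slave and applying one projection inequality. The argument is shorter than the original and gives smaller constants. For exact soft policy iteration with bounded action-value functions, one discounted triangle inequality yields both improvement and convergence.

## Appendix A. Finite but Unbounded Values

Theorem 6 of [1] describes the values as finite, while its evaluation theorem works in the supremum norm. The following example shows that the convergence claim fails if only pointwise finiteness is required.

Take states $n=1,2,\dots$, actions in $[0,1]$ with Lebesgue measure, $r=0$, $\tau=1$, and $\gamma=1/2$. The soft optimality operator is a contraction on bounded functions, and the uniform policy has value $0$. Put $v_n=4^n$, and define $\delta_n\in(0,1)$ by

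$$\delta_ne^{v_n/2}+(1-\delta_n)e^{-v_n}=1.$$

Actions $a\le\delta_n$ keep the state at $n$, and all other actions move it to $n+1$. Let $\pi(a|n)$ equal $e^{v_n/2}$ on the first set and $e^{-v_n}$ on the second.

Set $V(n)=-v_n$, and let $Q(n,a)$ be $\gamma$ times $V$ at the next state. Then $Q$ equals $-v_n/2$ on the first set and $-2v_n$ on the second, so $Q-\log\pi=V$ everywhere. Thus $(Q,V)$ solves the evaluation equations, and $\pi$ is its own Gibbs update.

The expected one-step increase of $v_{s_t}$ is at most $\sup_n3v_ne^{-v_n}<1$, so $\mathbb E\,v_{s_t}\le v_{s_0}+t$. Since $|\log\pi(a|n)|\le v_n$, the discounted return converges absolutely. Since $\gamma^t\,\mathbb E\,v_{s_t}\to0$, its expectation equals $V$. Iteration from $\pi$ therefore stays forever at the finite, suboptimal value $-4^n$.
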